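# Encoding Dimension versus Split Rank for Monotone Integer Programs with Two Variables per Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bound of Hochbaum, Megiddo, Naor and Tamir for integer programs with two variables per inequality is computed from a monotone system, in which every variable with range $\{0,\dots,U\}$ is expanded into $U$ binary variables. We determine how far this expansion can be shortened if split cuts are allowed to make up for the loss. Each of the $n$ variables is replaced by $d$ integer variables of which it is an affine function, using one encoding that is chosen independently of the inequalities. The cuts start from all valid inequalities that involve two encoded variables. For fixed $U$ and the best encoding, the worst-case number of rounds needed to reach the convex hull of the encoded solutions is $0$ if $d\ge U$, is $\Theta(\log n)$ if $U/2\le d<U$, and is $\Omega(n)$ if $d<U/2$. In the last case an additive gap of $\Omega(n)$ survives $\Omega(n)$ rounds, with weights $0,\pm1$, even if all valid inequalities on a small constant fraction of the variables are given at the start.

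## 1. Introduction

We consider integer programs of the form

$$\begin{aligned} &\text{Minimize} && \sum_{j=1}^n w_jx_j\\ &\text{subject to} && a_ix_{j_i}-b_ix_{k_i}\ge c_i \quad (i=1,\dots,m)\\ & && x_j\in\{0,\dots,U\}\quad (j=1,\dots,n),\end{aligned}\tag{IP2}$$

with integer data, $U\ge2$ and $a_i,b_i\ge0$. Such constraints are called *monotone*. The set of solutions is denoted by $S$ and is assumed to be nonempty.

Hochbaum and Naor [13] solve (IP2) by one minimum cut computation, after introducing a binary variable for each statement $x_j\ge\ell$. Hochbaum, Megiddo, Naor and Tamir [12] obtain their half-integral bound and their 2-approximation for general two-variable systems by a reduction to (IP2). They attribute the strength of their bound to this unary expansion, which removes large coefficients but multiplies the number of variables by $U$. We ask how much of that factor is needed.

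An *encoding of dimension $d$* is a map $\varphi:\{0,\dots,U\}\to\mathbb Z^d$ such that $x$ is an affine function of $\varphi(x)$. After a translation, $\varphi(0)=0$ and $x=\omega\cdot\varphi(x)$ for some vector $\omega$. Examples are the variable itself, its binary digits, and the unary expansion. Any other integer code qualifies once $x$ is added as a coordinate. Let $\Phi(x)=(\varphi(x_1),\dots,\varphi(x_n))$, a vector of $n$ *blocks*. The objective value of $y=(y_1,\dots,y_n)\in\mathbb R^{nd}$ is $\sum_jw_j\,\omega\cdot y_j$.

Let $P^s$ be the set of points that satisfy every inequality which is valid for $\Phi(S)$ and involves at most $s$ blocks. This is a block version of the sparse closure of [10]. Already $P^2$ includes the given constraints and every possible tightening of their coefficients. The *split closure* [6] of a convex set $Q$ is

$$\mathrm{SC}(Q)=\bigcap_{\pi,\pi_0\ \text{integer}}\operatorname{conv}\{y\in Q\mid \pi y\le\pi_0\ \text{ or }\ \pi y\ge\pi_0+1\}.$$

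Define $R_U(d,n)$ as the least $r$ for which some encoding of dimension at most $d$ satisfies $\mathrm{SC}^r(P^2)=\operatorname{conv}\Phi(S)$ for all monotone systems in at most $n$ variables. We prove that, for fixed $U$,

$$R_U(d,n)=\begin{cases}0 & \text{if } d\ge U,\\ \Theta(\log n) & \text{if } U/2\le d<U,\\ \Omega(n) & \text{if } d<U/2.\end{cases}$$

The first line is the result of [12, 13]. The other two say that half of the expansion can be saved at the price of logarithmically many rounds, that any saving costs that many, and that saving more than half costs linearly many. The lower bounds do not depend on the size of the numbers in the encoding. The last bound is tight whenever $d\ge\log_2(U+1)$. Taking $d=1$ shows that, in the original variables, the rank jumps from logarithmic at $U=2$ to at least linear at $U=3$.

Cuts in the unary expansion were studied by Roy [14] and by Bonami and Margot [4]. Dash, Günlük and Hildebrand [8] proved that no binarization has a stronger split closure than the unary one. They also gave an example of fixed size in which it beats the logarithmic binarization after one round. Aprile, Conforti and Di Summa [1] compare binarizations through the number of disjunctions applied to a single variable. Here the concern is the growth of the rank with $n$, over all encodings, for a class on which the unary expansion needs no cuts.

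Linear and logarithmic lower bounds on split rank are known for other polyhedra, from Cornuéjols and Li [7] and Dey [9] respectively. Our lower bounds follow the usual plan of exhibiting points that protect one another from round to round (see [5]). The linear one uses a variant of the matching game of Ben-Sasson and Galesi [3].

Section 2 gives the encoding of dimension $\lceil U/2\rceil$. Section 3 constructs the systems used in both lower bounds, and Section 4 describes the fractional points. The logarithmic bound is proved in Section 5 and the linear bound in Section 6.

## 2. Halving the unary expansion

Write $[\,\cdot\,]$ for the truth value of a statement. Let $d=\lceil U/2\rceil$ and $z_{j\ell}=[x_j\ge\ell]$ for $\ell=1,\dots,2d$. The unary system of [12] has the following rows:

(i) the inequalities $z_{j,\ell+1}\le z_{j\ell}$;

(ii) for each constraint $ax_j-bx_k\ge c$ with $a,b>0$ and $j\ne k$, the inequalities $z_{k\ell}\le z_{j\ell'}$, where $\ell'=\lceil(b\ell+c)/a\rceil$ and $1\le\ell,\ell'\le U$;

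(iii) bounds on single variables, which place them in $[0,1]$ and fix some of them at 0 or 1.

The rows (iii) account for the remaining values of $\ell,\ell'$, for constraints in one variable, and for $z_{j,2d}=0$ when $U$ is odd. The matrix is totally unimodular, so the system describes the convex hull of the vectors $z$ that arise from $S$.

We use the encoding

$$y_{ji}=z_{ji}+z_{j,i+d}\qquad(i=1,\dots,d),$$

for which $x_j=\sum_iy_{ji}$. For an index $\alpha=(j,i)$, substitute $z_{j,i+d}=p_\alpha$ and $z_{ji}=y_\alpha-p_\alpha$. At integer solutions, $p_\alpha=\lfloor y_\alpha/2\rfloor$. After the rows (iii) are multiplied by 2, every row reads

$$\sigma p_\alpha-\tau p_\beta\le f(y_\alpha,y_\beta),\qquad\sigma,\tau\in\{+1,-1\}.$$

Here $\alpha=\beta$ is allowed, and $f$ belongs to a fixed finite list of integer affine functions.

We apply the doubling of Edelsbrunner, Rote and Welzl [11] to the variables $p$. Form a digraph with nodes $(\alpha,+1)$ and $(\alpha,-1)$. The row above contributes the arcs $(\beta,\tau)\to(\alpha,\sigma)$ and $(\alpha,-\sigma)\to(\beta,-\tau)$, both of length $f$. Let $f_W(y)$ denote the length of a walk $W$.

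If no simple cycle has negative length at $y$, there are node potentials $q$ that increase along each arc by at most its length. Then $p_\alpha=\frac12(q(\alpha,+1)-q(\alpha,-1))$ satisfies all rows, so $y\in\operatorname{conv}\Phi(S)$. It therefore suffices to derive $f_W\ge0$ for all simple cycles $W$.

With a walk $W$ from $(\beta,\tau)$ to $(\alpha,\sigma)$ we associate two conditions,

$$\sigma\lfloor y_\alpha/2\rfloor-\tau\lfloor y_\beta/2\rfloor\le f_W,\tag{1}$$

$$\psi_\sigma(y_\alpha)+\psi_{-\tau}(y_\beta)\le f_W,\tag{2}$$

where $\psi_{+1}(t)=\max\{0,t-1\}$ and $\psi_{-1}(t)=-t/2$. Condition (1) holds on $\Phi(S)$, and condition (2) is polyhedral.

Suppose that $(\sigma,\tau)\ne(-1,+1)$. For $y_\alpha,y_\beta\in\{0,1,2\}$, the left side of (1) then exceeds that of (2) by $0$ or $\frac12$. Hence the two conditions are equivalent at such values whenever $f_W$ is an integer.

**Lemma 2.1.** *For an arc from $(\beta,\tau)$ to $(\alpha,\sigma)$, let $H=\operatorname{conv}\{(y_\alpha,y_\beta)\mid y\in\Phi(S)\}$. Every integer point of $H$ satisfies* (1) *for that arc.*

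*Proof:* If $(\sigma,\tau)\neq(-1,+1)$, then (2) holds on $H$ and implies the claim. For a row of type (iii), the values of $y_\alpha$ that satisfy (1) are consecutive, and the claim follows again.

The only case left is a row of type (ii) with $\ell\le d<\ell'$. Here (1) says that $y_{k\ell}\ge1$ implies $y_{j,\ell'-d}=2$. The inequality $y_{k\ell}\le y_{j,\ell'-d}$ is therefore valid, and the only possible violator in $H$ is $(1,1)$.

Suppose that a point of $\operatorname{conv}\Phi(S)$ has both coordinates equal to 1. Each of its blocks is a nonincreasing sequence in $[0,2]$. Thus its block sums satisfy $x_k\ge\ell$ and $x_j\le2(\ell'-d-1)+(2d-\ell'+1)=\ell'-1$. This contradicts $ax_j-bx_k\ge c$. ∎

Let $Q\subseteq P^2$ be convex. A walk is *certified on $Q$* if it is a single arc, or if its two ends have the same sign and (2) holds throughout $Q$.

**Lemma 2.2.** *There is an absolute constant $c_0$ with the following property. Let $W$ be a concatenation of at most three walks certified on $Q$, and let its ends have the same sign. Then $W$ is certified on $\mathrm{SC}^{c_0}(Q)$. If $W$ is closed, then also $f_W\ge0$ on $\mathrm{SC}^{c_0}(Q)$.*

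*Proof:* Let $T(y)$ list the coordinates of $y$ at the ends of the pieces, followed by the lengths of the pieces. This is an integer affine map with at most seven coordinates. The set $T(Q)$ lies in the rational polyhedron $\Pi$ defined by:

- the bounds 0 and 2 on the coordinates of the ends;
- for each piece that is an arc, membership in its polygon $H$ and the equation for its length;
- for each other piece, condition (2);
- if $W$ is closed, equality of the coordinates of the first and last ends.

Only finitely many polyhedra $\Pi$ can arise, whatever the system and the value of $U$.

An integer point of $\Pi$ satisfies (1) for each piece. Adding these inequalities gives (1) for $W$. This implies (2) for $W$, and also $f_W\ge0$ if $W$ is closed.

By a theorem of Schrijver [15], finitely many rounds of Chvátal–Gomory cuts take a rational polyhedron to its integer hull. Choose $c_0$ to suffice for every $\Pi$. Such a cut pulls back under $T$ to a split cut, so $T$ maps $\mathrm{SC}^{c_0}(Q)$ into the integer hull of $\Pi$. ∎

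**Theorem 2.3.** *If $d\ge U/2$, then $R_U(d,n)=O(\log(nU))$, with an absolute implied constant.*

*Proof:* We may take $d=\lceil U/2\rceil$. Let $h=\lceil\log_2(2nd)\rceil$. Apply Lemma 2.2 repeatedly, doubling the number of arcs each time. After $hc_0$ rounds, every walk of at most $2nd$ arcs whose nodes all have one sign is certified.

Now take a simple cycle with nodes of both signs, and cut it at its positive nodes. Each piece is one arc, or two arcs with possibly a walk on negative nodes between them. All pieces are certified after $c_0$ more rounds. Merging neighboring pieces in pairs certifies the cycle within another $hc_0$ rounds. One more application of Lemma 2.2 gives $f_W\ge0$ for every simple cycle $W$. ∎

## 3. A family of monotone systems and its properties

From now on $\varphi$ is an arbitrary encoding of dimension $d<U$. We call $1,\dots,U$ the *levels* and put $\Delta_\ell=\varphi(\ell)-\varphi(\ell-1)$. A set $B$ of levels *spans* the level $t_0$ if

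$$\Delta_{t_0}=\sum_{\ell\in B}\alpha_\ell\Delta_\ell\quad\text{with all }|\alpha_\ell|\le1 .$$

The value $U/2$ enters the lower bound through the next lemma.

**Lemma 3.1.** *The levels can be partitioned into $B_0=\{t_0\}$, $B_1$ and a possibly empty set $B_2$, so that $B_1$ spans $t_0$. If $d<U/2$, this can be done so that $B_2$ spans $t_0$ as well.*

*Proof:* Let $k=2$ if $d<U/2$, and $k=1$ otherwise. Choose disjoint sets $B_1,\dots,B_k$, each indexing linearly independent vectors $\Delta_\ell$, with the largest total size. Subject to that, maximize the product of the volumes of the $k$ parallelepipeds they generate.

Since $kd<U$, some level $t_0$ is not chosen. By maximality of the size, $\Delta_{t_0}=\sum_{\ell\in B_i}\alpha_\ell\Delta_\ell$ for each $i\le k$. Exchanging $\ell$ for $t_0$ multiplies the volume by $|\alpha_\ell|$, so $|\alpha_\ell|\le1$. Finally, add the remaining levels other than $t_0$ to $B_1$. ∎

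A *wire of level $t$* from $x_u$ to $x_v$ is a sequence of variables $\xi_0=x_u,\xi_1,\dots,\xi_{2U}=x_v$, whose interior members are new, together with the monotone constraints

$$U\xi_i-(U+1)\xi_{i-1}\ge1-t-U\quad(i\text{ odd}),\qquad (U+1)\xi_i-U\xi_{i-1}\ge t-U\quad(i\text{ even}).$$

For values in $\{0,\dots,U\}$ these are equivalent to

$$\xi_i\ge\xi_{i-1}-[\xi_{i-1}<t]\quad(i\text{ odd}),\qquad \xi_i\ge\xi_{i-1}-[\xi_{i-1}>t]\quad(i\text{ even}).$$

Thus the sequence may stay or rise at every step. It may fall by one from a positive value other than $t$ at one of any two consecutive steps, and it never falls from $t$. In particular, $x_u\ge t$ implies $x_v\ge t$.

Call $\{0,\dots,t-1\}$ and $\{t,\dots,U\}$ the two *sides* of the wire. If the values of the ends lie on one side, the interior can be filled in feasibly on that side.

Let $\Gamma$ be a loopless digraph, possibly with parallel arcs, whose nodes we call *sites*. Assume that each site $g$ has indegree and outdegree $k_g$, where $1\le k_g\le16$. Assume also that either $B_2$ spans $t_0$ or all $k_g$ equal 1. We build a system from $\Gamma$ as follows.

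Each site $g$ has $2k_g$ *main* variables, of which $k_g$ are *negative*, with weight $-1$, and $k_g$ are *positive*, with weight $+1$. They alternate along a cycle whose edges are alternately colored 1 and 2. When $k_g=1$ this cycle is a pair of parallel edges. Each arc $(g,g')$ gives an edge of color 0 between a negative variable of $g$ and a positive variable of $g'$. These edges are placed so that every main variable meets one edge of each color.

An edge of color $i$ is then replaced by wires from its negative end to its positive end, one for each level in $B_i$. Interior variables have weight 0. There are at most $32U^2$ variables per site, and all coefficients and right-hand sides have absolute value at most $2U$.

Every main variable is an end of exactly one wire of each level. Hence, for $x\in S$,

$$w\cdot x=\sum_{\text{wires}}\big([x_v\ge t]-[x_u\ge t]\big)\ge0 .$$

The optimum is 0, attained at $x=0$. A solution is *tight* if each wire lies entirely on one of its sides. Tight solutions have value 0.

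Distances in $\Gamma$ are measured without regard to direction. A solution is *local at $g$* if every wire on which it is not identically zero has an end at a site within distance 3 of $g$. Two sites are *near* if their distance is at most 7. At most $\kappa=33^7$ sites are near a given site, counting the site itself.

Solutions local at two sites that are not near are never both nonzero on one wire. Consequently, a sum of solutions that are local at pairwise non-near sites is a solution, and $\Phi$ is additive on such a sum.

**Lemma 3.2.** *There is an integer $M=U^{O(1)}$, independent of $\varphi$ and $\Gamma$, with the following property. Each site $g$ has a set $\mathcal T_g$ of at most $M$ tight solutions and a solution $s_g$ of value 1, all local at $g$, such that for every neighbor $g'$ of $g$ there is an identity*

$$\Phi(s_g)=\Phi(s_{g'})+\sum_{C\in\mathcal T_g}\gamma_C\,\Phi(C),\qquad|\gamma_C|\le M.\tag{3}$$

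*Proof:* Let $E(j,\ell)$ be the vector with $\Delta_\ell$ in block $j$ and zeros elsewhere, so that $\Phi(x)=\sum_j\sum_{\ell\le x_j}E(j,\ell)$.

Let $X$ consist of one site or two adjacent sites, and let $0\le\ell\le U$. Define values $A(X,\ell)$ for the main variables as follows. Those in $X$ get $\ell$. A variable at a site outside $X$ but adjacent to it gets $t_0$ if $\ell\ge t_0$ and its edge of color 0 leads into $X$, and gets $t_0-1$ otherwise. All others get 0.

The ends of every wire then lie on one side, so $A(X,\ell)$ extends to a tight solution. Unless stated otherwise, wires with two zero ends are filled with zeros.

Choose a positive variable $v_g$ at each site. To obtain $s_g$, take a tight extension of $A(\{g\},t_0-1)$ and raise $v_g$ to $t_0$. This is feasible, since $v_g$ is the last variable of all its wires.

Fix neighbors $g,g'$. Call a vector *available* if it is a linear combination of $U^{O(1)}$ vectors $\Phi(C)$, with $C$ tight and local at $g$, and with coefficients bounded by $U^{O(1)}$. We find available vectors in three steps.

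*Step 1.* Let $j=\xi_i$ be interior to a wire of level $t$ with an end at $g$ or $g'$. We claim that $E(j,\ell)$ is available for every level $\ell\ne t$. Let $X$ be the set of sites of the two ends.

If $i\le2U-2$, start from a tight extension of $A(X,\ell-1)$. Choose a step $k\in\{i+1,i+2\}$ at which a fall from $\ell$ is permitted. Give $\xi_i,\dots,\xi_{k-1}$ the value $\ell$ and the rest of the wire the value $\ell-1$. This is feasible, and stays so when $\xi_i$ is lowered to $\ell-1$.

If $i=2U-1$, start from $A(X,\ell)$ and choose such a step $k\in\{i-1,i\}$. Give $\xi_k,\dots,\xi_i$ the value $\ell-1$ and the rest of the wire the value $\ell$. This is feasible, and stays so when $\xi_i$ is raised to $\ell$.

In either case the two solutions are local at $g$, and they are tight because $\ell\ne t$. Their encodings differ by $E(j,\ell)$.

*Step 2.* Let $W$ be a wire of level $t$ with both ends in $g\cup g'$. We claim that $\sum_{j\in W}E(j,t)$ is available.

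Take a tight extension of $A(\{g,g'\},t-1)$ that is constant on $W$, and raise all of $W$ to $t$. The other wires at the ends of $W$ have other levels, so they can be refilled without changing sides. The encodings of the two tight solutions differ by the required sum, plus a signed sum of $O(U^3)$ vectors covered by Step 1.

*Step 3.* Let $uv$ be an edge of color $i$ inside $g\cup g'$, where $B_i$ spans $t_0$ with coefficients $\alpha_t$. This includes $i=0$, with $\alpha_{t_0}=1$. Let $W_t$ be the wire of level $t$ on this edge. By Step 2 the vector

$$\sum_{t\in B_i}\alpha_t\sum_{j\in W_t}E(j,t)=E(u,t_0)+E(v,t_0)+\sum_{t\in B_i}\ \sum_{j\text{ interior to }W_t}\alpha_tE(j,t)$$

is available. So is each term of the last sum, by Step 1. Indeed, for $i\ne0$ the term equals $E(j,t_0)-\sum_{\ell\in B_i\setminus\{t\}}\alpha_\ell E(j,\ell)$, and for $i=0$ we can expand it over $B_1$. Hence $E(u,t_0)+E(v,t_0)$ is available.

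By the assumption on $\Gamma$, the edges covered by Step 3 connect the main variables of $g\cup g'$. A shortest path of such edges from $v_g$ to $v_{g'}$ has even length less than 64. The alternating sum along it shows that $E(v_g,t_0)-E(v_{g'},t_0)$ is available, and therefore so is $\Phi(s_g)-\Phi(s_{g'})$. Let $\mathcal T_g$ consist of the tight solutions used for the at most 32 neighbors of $g$. ∎

## 4. Fractional points and their decomposition

Identity (3) allows a small negative multiple of $\Phi(s_g)$ to be shifted from site to site without changing the encoded point. We use this freedom to keep negative coefficients away from whatever part of the system is being examined. Put

$$K=14\cdot2^\kappa M^2,\qquad\delta=1/K .$$

Note that $K=U^{O(1)}$. The *moves* of a site $g$ are $s_g$ and the members of $\mathcal T_g$. Moves of different sites are regarded as distinct.

A *state* labels each site *fresh*, *used* or *dead*. Fresh and used sites are *live*. The state specifies a set $O$ of moves, belonging to distinct dead sites that are near neither each other nor any live site. It also assigns a coefficient $\lambda_C$ to each move of a live site. The coefficient of $s_g$ is the *charge* of $g$. With $\nu(g)$ denoting the number of dead sites near $g$, we require:

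(a) At a fresh site, every member of $\mathcal T_g$ has coefficient $(2M+1)\delta$.

(b) At a used site, every member of $\mathcal T_g$ has coefficient at least $\delta$, the charge is either 0 or at least $\delta$, and the coefficients sum to at most $6M^2\delta\,2^{\nu(g)}$.

The *point* of the state is

$$y=\sum_{C\in O}\Phi(C)+\sum_C\lambda_C\Phi(C).\tag{4}$$

The first sum belongs to $\Phi(S)$. If $O$ is empty, the objective value of $y$ is the sum of the charges.

A site $g$ *passes* its charge $q$ to a live neighbor $g'$ when we rewrite $q\Phi(s_g)$ by means of (3). The point stays the same. The charge of $g$ becomes 0, that of $g'$ changes by $q$, and the coefficients on $\mathcal T_g$ change by at most $M|q|$.

A fresh site that passes a charge with $|q|\le2\delta$ satisfies (b) afterwards, and we then label it used. A fresh site whose charge is 0 or lies in $[\delta,3\delta]$ also satisfies (b), and may be labeled used at any time.

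**Lemma 4.1.** *Suppose that the requirements of a state hold, except that on a set $X$ of used sites we know only that the coefficients are nonnegative, with sum at most $7M^2\delta\,2^{\nu(g)}$ at each $g\in X$. Suppose that no fresh site is near a site of $X$. Then the point* (4) *is a convex combination of points of states in which $X$ is dead. In these states the fresh sites and their charges are unchanged, dead sites remain dead, and no zero coefficient has become nonzero.*

*Proof:* Take $g\in X$ and let $\Lambda$ be the sum of its coefficients. The choice of $K$ gives $\Lambda\le\frac12$. Make the following random change.

For each move $C$ of $g$, with probability $\lambda_C$ we add $C$ to $O$ and declare all sites near $g$ dead, discarding their coefficients. With the remaining probability $1-\Lambda$ we declare only $g$ dead, and divide the coefficients at the other live sites near $g$ by $1-\Lambda$.

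The expected point is the original one, and the requirement on $O$ is preserved. Wherever coefficients are rescaled, the factor lies in $[1,2]$ and $\nu$ increases by one. Thus every outcome satisfies the hypotheses with fewer live sites in $X$, and induction completes the proof. ∎

We refer to an application of Lemma 4.1 as *eliminating* $X$. Membership in a split closure will be shown through the following criterion.

**Lemma 4.2.** *Let $Q$ be convex and $y\in Q$. Suppose that for every integer vector $\pi$ one of the following holds:*

(i) *$y$ is a convex combination of points of $Q$ at which $\pi$ takes integer values;*

(ii) *$y+\eta$ and $y-\eta$ lie in $Q$ for some $\eta$ with $\pi\eta\ge1$.*

*Then $y\in\mathrm{SC}(Q)$.*

*Proof:* Only splits with $\pi_0<\pi y<\pi_0+1$ matter. In either case the given points lie outside this open strip, and $y$ is in their convex hull. ∎

To obtain (ii), we will choose $K$ moves $C$ with $\pi\Phi(C)\ne0$, at distinct sites, and set

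$$\eta=\delta\sum_C\operatorname{sign}\big(\pi\Phi(C)\big)\,\Phi(C).\tag{5}$$

Each $\pi\Phi(C)$ is an integer, so $\pi\eta\ge K\delta=1$.

## 5. A logarithmic lower bound

In this section $\Gamma$ is a directed cycle, so only $d<U$ is needed. Let

$$N_0=59,\qquad N_{r+1}=2(K+1)(N_r+14).$$

A state has *depth $r$* if its fresh sites are partitioned into intervals of $N_r$ consecutive sites, called *territories*, such that the first site of each territory has charge $\pm\delta$ and every other live site has charge 0. A charge can be passed forward, one site at a time, to any site of its territory. The sites it leaves become used.

**Lemma 5.1.** *The point $y$ of a state of depth $r$ lies in $\mathrm{SC}^r(P^2)$.*

*Proof:* We use induction on $r$. For $r=0$, fix two variables. Let $X$ be the set of live sites having a move that is nonzero on one of them. For either variable these sites are pairwise near, so they and the sites near them lie within distance 14 of one site. Hence at most 58 sites are near $X$.

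In each territory, pass the charge to a site that is not near $X$, and label the other fresh sites used. Now eliminate $X$. On the two chosen blocks, each resulting point agrees with the first sum in (4), which is in $\Phi(S)$. Thus $y\in P^2$.

Next let the state have depth $r+1$, and put $Q=\mathrm{SC}^r(P^2)$. Keeping only the first $N_r$ sites of each territory fresh gives a state of depth $r$, so $y\in Q$.

Divide each territory into $K+1$ *stretches*, and each stretch into two *halves* of $N_r+14$ sites. The middle $N_r$ sites of a half form its *core*. No site outside a half is near its core. Given an integer vector $\pi$, call a live site *active* if it has a move with $\pi\Phi(C)\ne0$.

Suppose first that every territory has a half with no active site. In each territory, pass the charge to the first site of the core of such a half. Keep only these cores fresh, and eliminate all active sites. The resulting states have depth $r$, and $\pi$ is integer at their points by (4). This is case (i) of Lemma 4.2.

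Otherwise some territory has an active site in every half. In each of its last $K$ stretches, choose an active site of the first half and a move there with $\pi\Phi(C)\ne0$. Define $\eta$ by (5), and consider either of the points $y\pm\eta$. Each chosen coefficient has changed by $\pm\delta$.

Where the chosen move is $s_g$, a new charge $\pm\delta$ has appeared. Pass it to the first site of the core of the second half of its stretch, and make that core a territory. Shorten all old territories to their first $N_r$ sites, and label the remaining fresh sites used.

The $K$ chosen sites now satisfy the hypotheses of Lemma 4.1. Eliminating them produces states of depth $r$. Hence $y\pm\eta\in Q$, which is case (ii). ∎

**Theorem 5.2.** *There is an absolute constant $c_1$ such that, for every encoding of dimension $d<U$ and every $r\ge0$, some monotone system in at most $U^{c_1(r+1)}$ variables has $\mathrm{SC}^r(P^2)\ne\operatorname{conv}\Phi(S)$. Consequently,*

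$$R_U(d,n)\ge\frac{\log n}{c_1\log U}-1\qquad(d<U).$$

*Proof:* Take a cycle of $N_r\le59(3K)^r$ sites, all fresh and forming one territory with charge $-\delta$. By Lemma 5.1 the point of this state is in $\mathrm{SC}^r(P^2)$. Its objective value is $-\delta$, whereas the integer optimum is 0. ∎

## 6. A linear lower bound

Assume now that $d<U/2$. Then both $B_1$ and $B_2$ span $t_0$, and $\Gamma$ may have larger degrees.

For $N\ge1000$, take a bipartite multigraph with $4N$ *pigeons* of degree 4 and $N$ *holes* of degree 16, in which every set of $a\le N/1000$ pigeons has at least $2a$ neighbors. The union of four independent random 4-to-1 maps has this property with positive probability, since the probability of failure is at most

$$\sum_{1\le a\le N/1000}\binom{4N}{a}\binom{N}{2a}\Big(\frac{2a}{N}\Big)^{4a}\le\sum_{1\le a\le N/1000}\Big(\frac{16e^3a}{N}\Big)^a\le\sum_{a\ge1}3^{-a}<1 .$$

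We obtain $\Gamma$ by replacing each edge with two opposite arcs.

Initially all sites are *unsettled*. A *step at* an unsettled site $g$ settles $g$ together with one unsettled neighbor. If $g$ is a hole, the step may instead settle $g$ alone. Each step thus settles exactly one hole. A position is *safe* if every set of at most $N/1000$ unsettled pigeons can be matched into unsettled holes. The initial position is safe by Hall's theorem.

**Lemma 6.1.** *Suppose that the position after $k$ steps is safe, and that $k+1\le N/20000$. Then at every unsettled site $g$ there is a step that leads to a safe position.*

*Proof:* Suppose not. Each of the at most 17 possible steps then leaves a set $A_i$ of at most $N/1000$ unsettled pigeons with fewer than $|A_i|$ unsettled neighbors. This set has at least $2|A_i|-(k+1)$ unsettled neighbors, so $|A_i|\le k$.

Let $A$ be the union of the sets $A_i$, together with $g$ if $g$ is a pigeon. Since $|A|\le17k+1\le N/1000$, the present position has a matching of $A$ into unsettled holes. Settle $g$ with its partner in this matching, or alone if it has none. The set $A_i$ that belongs to this step is still matched into unsettled holes, a contradiction. ∎

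A state has *age $k$* if its fresh sites are the unsettled sites of a safe position reached in at most $k$ steps, its fresh pigeons have charge $-\delta$, and its fresh holes have charge $3\delta$.

**Lemma 6.2.** *Take a state of age $k$ and a set $X$ of live sites with $k+\kappa|X|\le N/20000$. At each site of $X$, change at most one nonzero coefficient by $\pm\delta$. The resulting point is a convex combination of points of states of age $k+\kappa|X|$ in which $X$ is dead. A move with a nonzero coefficient in one of these states had a nonzero coefficient in the original state.*

*Proof:* As long as some fresh site is near $X$, make a step at it according to Lemma 6.1. If the step settles a pair, let the pigeon pass its charge to the hole. Label the settled sites used. At most $\kappa|X|$ steps are made.

A charge that is passed lies in $[-2\delta,0]$. A newly settled hole outside $X$ therefore ends with a charge in $[\delta,3\delta]$, and all used sites outside $X$ satisfy (b). At a site of $X$, the additional change by $\pm\delta$ leaves all coefficients nonnegative and their sum at most $7M^2\delta\,2^{\nu(g)}$. We may thus eliminate $X$.

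The last assertion holds because passing affects only sites that were fresh, where all coefficients were nonzero. ∎

**Theorem 6.3.** *There is an absolute constant $c_2$ with the following property. For every encoding of dimension $d<U/2$ and every integer $h\ge2$, there is an instance of* (IP2) *in at most $hU^{c_2}$ variables such that*

(i) *the weights are $0,\pm1$, and the coefficients and right-hand sides have absolute value at most $2U$;*

(ii) *the integer optimum is 0;*

(iii) *the minimum over $\mathrm{SC}^h(P^h)$ is at most $-h$.*

*In particular, $R_U(d,n)\ge\lfloor n/U^{c_2}\rfloor$ for $d<U/2$ and $n\ge2U^{c_2}$.*

*Proof:* We show by induction on $r$ that the point $y$ of a state of age $k$ lies in $\mathrm{SC}^r(P^h)$ whenever

$$k+\kappa^2h+r\kappa K\le N/20000 .$$

For $r=0$, fix at most $h$ variables. The set $X$ of live sites having a move that is nonzero on one of them has size at most $\kappa h$. Apply Lemma 6.2 to $X$ without changing any coefficient. On the chosen blocks, each resulting point agrees with a point of $\Phi(S)$. Hence $y\in P^h$.

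For $r\ge1$, let $Q=\mathrm{SC}^{r-1}(P^h)$. By induction, $Q$ contains the points of all states of age $k+\kappa K$, including $y$. Given an integer vector $\pi$, call a live site *active* if it has a move with $\lambda_C\neq0$ and $\pi\Phi(C)\ne0$.

If there are fewer than $K$ active sites, apply Lemma 6.2 to them without changing any coefficient. Then $\pi$ is integer at all resulting points, which is case (i) of Lemma 4.2. Otherwise choose one such move at each of $K$ active sites, and define $\eta$ by (5). Lemma 6.2 gives $y\pm\eta\in Q$, which is case (ii). This completes the induction.

Take $N=40000\,\kappa Kh$. Since $\kappa\le K$, the point of the state of age 0 lies in $\mathrm{SC}^h(P^h)$. Its value is $-4N\delta+3N\delta=-N/K\le-h$. The number of variables is at most $160U^2N=hU^{O(1)}$. Properties (i) and (ii) were shown in Section 3, and the last assertion follows from $P^h\subseteq P^2$. ∎

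For fixed $U$, the linear order is attained by the binary encoding, with $d=\lceil\log_2(U+1)\rceil$. There $P^2\subseteq[0,1]^{nd}$, and its integer points are exactly those of $\Phi(S)$. Balas [2] proved that splitting once on each coordinate in turn yields the integer hull of a polytope in the unit cube. Thus $nd$ rounds suffice.

Theorem 6.3 also bears on the programs with nonnegative weights that are studied in [12]. Take $U=3$ and $\varphi(x)=x$, and substitute $3-x_u$ for each negative variable. The weights become 0 and 1. The monotone system that [12] associates with the new program consists of two disjoint copies of the old one, so the half-integral bound equals the optimum. That optimum is at most $3n$. Linearly many rounds of split cuts in the original variables therefore miss by a constant factor a bound that one minimum cut computation attains.

**Notes.** In the lower bounds the encoding may depend on $U$ and $n$, but the instance is chosen after it. This covers the unary expansion's usual competitors, such as binary and mixed-radix digits. The theorems do not cover encodings fitted separately to the variables of a given instance, and they make no claim about the running time of algorithms for (IP2).
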